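\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\newcommand{\tb}{\textbf}
\newcommand{\tl}{\textsl}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\mass}{mass}
\title{Continuous Classification Aggregation\\under Weak Sovereignty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\tb{Abstract}
\end{center}
A committee or a continuum of individuals reports, measurably, fuzzy classifications of $m$ objects into $p\ge2$ types, where type $t$ must receive a total of at least $q_t$. For real quotas $q_t\ge1$ with sum $Q>2$, we prove that an aggregation function is independent and weakly sovereign if and only if it permutes each individual's types, preserving the quotas, and then takes a finitely additive weighted mean. Weak sovereignty asks only that every type can receive a whole object, and that more than $m-Q$ objects can each be placed wholly in two different types. Neither unanimity nor optimality is assumed. We also determine all positive quotas for which independence and zero unanimity force a weighted mean. For positive integer quotas with $Q\ge3$, we determine which sets of unanimous crisp decisions force an independent function to be a weighted mean.

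\tableofcontents

\newpage
\section{Introduction}
Wilson (1972) showed in \cite{wilson} that Arrow's theorem (1951) \cite{arrow} essentially survives when unanimity is replaced by a condition on the attainable outcomes. The same happened in classification aggregation, which grew out of the group identification problem of Kasher and Rubinstein (1997) \cite{kr}. Maniquet and Mongin (2016) proved in \cite{mm} that, for finitely many individuals and at least three types, an independent and unanimous aggregation of surjective crisp classifications is dictatorial. Cailloux-Hervouin-Ozkes-Sanver (2024) assumed in \cite{chos}, instead of unanimity, that every object can be placed in every type. With more objects than types, they obtained a dictatorship up to a permutation of the types. Further work on crisp models includes Filmus (2025, 2026) \cite{fil25,fil26} and Fioravanti-Kurata-Stamatis (2026) \cite{fks}.

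In the fuzzy model, each of $m$ objects is divided among $p$ types, and each type must receive at least one unit in total. Fioravanti (2025) proved in \cite{fio} that for $m\ge3$ and a finite population, optimality, independence and zero unanimity characterize the weighted arithmetic means. Meng (2025) carried this characterization to a continuum of individuals in \cite{meng1}, which is our starting point.

The strongest result we know of is in the revised version \cite{meng2} of that paper. It identifies finitely additive weights as the right class for measurable profiles, and it allows positive \emph{integer} quotas $q_t$ on the totals of the types. If $Q=\sum_tq_t\ge3$, it shows that an independent function which reproduces two specified unanimous crisp classifications is a weighted mean. All these fuzzy characterizations prescribe the outcome at some unanimous profiles, and all use integer quotas.

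We remove both restrictions for measurable profiles. Our results are the following.
\begin{itemize}
\item \tb{Theorem 1} is a fuzzy counterpart of Wilson's theorem, valid for all real quotas $q_t\ge1$ with $Q>2$. Besides independence, it assumes only a weak condition on the range of the function. It concludes that the function is a weighted mean, taken after each individual's types are permuted in a way that preserves the quotas. Different individuals may have different permutations.
\item \tb{Theorem 2} lists all positive real quotas for which independence and zero unanimity force a weighted mean. When $Q<m$, they are exactly the quotas of Theorem 1.
\item \tb{Theorem 3} decides, for positive integer quotas with $Q\ge3$, which sets of unanimous crisp decisions force an independent function to be a weighted mean. The pair in \cite{meng2} is one such set.
\end{itemize}
The domain of continuous profiles, which is also studied in \cite{meng2}, is not treated here.

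The main difficulty comes from a non-integer $Q$. When $Q$ is an integer, one can set $m-Q$ objects aside. The remaining objects meet every quota exactly, and a Cauchy equation follows. Otherwise a fractional surplus always remains, and we only have inequalities between functions that need not be continuous, monotone or measurable. We arrange some of these inequalities along the orbits of a circle rotation, where boundedness forces them to become tight in the limit. This turns out to be enough to recover an exact equation.

\tb{Section \ref{model}} sets up the model, \tb{Section \ref{eg}} gives two examples, and \tb{Section \ref{results}} states the results. The appendix contains the proofs.

\section{Acknowledgements}
The proofs borrow the following ideas.
\begin{itemize}
\item Steering the spare objects away from a given type comes from Lemma 1 of \cite{chos}.
\item Acz\'el-Ng-Wagner (1984) \cite{anw} treated scalar allocations with an exact total, also without unanimity. The case $s=0$ of our Lemma 2 is a vector version of their theorem. Its extension and contraction steps follow their method, as presented in \cite{meng1}.
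\item Lemma 1 is a one-sided relative of the periodicity theorems of Fine and Wilf (1965) \cite{fw}.
\item Forcing an object into a type whose quota nothing else can fill is an argument of \cite{meng2}. The counterexample for $q=(1,1)$ is from \cite{fio,meng2}. The obstruction in Theorem 3 parallels the crisp aggregators of \cite{fil25} whose constant coordinates already guarantee feasibility.
\end{itemize}

\section{Model}\label{model}
The individuals form a probability space $(I,\mc A,\lambda)$ containing a set of measure strictly between $0$ and $1$. The main cases are $[0,1]$ with the Lebesgue measure and a finite set of at least two individuals with the uniform measure.

Let $X=\{x_1,\dots,x_m\}$ be the set of objects and $1,\dots,p$ be the types, where $m,p\ge2$. Let $\Delta\subseteq\mb R^p$ be the probability simplex, with vertices $e_1,\dots,e_p$. Fix \tl{quotas} $q\in(0,\infty)^p$ with
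\[Q=\sum_{t=1}^pq_t\le m,\qquad\text{and put}\qquad s=m-Q.\]
A \tl{fuzzy classification} is a map $a\colon X\to\Delta$ with $\sum_ja(x_j)\ge q$ coordinatewise. It is \tl{crisp} if all its values are vertices. The model of \cite{fio,meng1} is the case $q=(1,\dots,1)$. Write $\mc C$ for the set of fuzzy classifications. A \tl{profile} is a measurable map $c\colon I\to\mc C$, $i\mapsto c_i$. A \tl{fuzzy classification aggregation function (FCAF)} is any map $\alpha$ from profiles to $\mc C$. It \tl{reproduces} $a\in\mc C$ if it returns $a$ when everyone reports $a$.

A \tl{weight} is a finitely additive probability $\nu$ on $\mc A$ that vanishes on $\lambda$-null sets. By uniform approximation with simple functions, the integrals against weights are exactly the positive linear functionals $L$ on $L^\infty=L^\infty(\lambda)$ with $L(1)=1$. A \tl{relabeling} is a measurable family $\pi=(\pi_i)_{i\in I}$ of permutations of the types with $q_{\pi_i(t)}=q_t$ for all $i,t$. The associated \tl{relabeled weighted arithmetic mean} is
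\[\alpha_{\nu,\pi}(c)(x)_t=\int_Ic_i(x)_{\pi_i(t)}\,\nu(di).\]
Each relabeled report lies in $\mc C$, so this is an FCAF. If every $\pi_i$ is the identity, we call it a \tl{weighted arithmetic mean}.

\tb{Assumption 1} (Independence)\tb{.} If two profiles satisfy $c_i(x)=c'_i(x)$ for $\lambda$-a.e.\ $i$, then $\alpha(c)(x)=\alpha(c')(x)$.

We say that $x$ \tl{can be placed in} $t$ if $\alpha(c)(x)=e_t$ for some profile $c$. An object is \tl{movable} if it can be placed in at least two types.

\tb{Assumption 2} (Weak Sovereignty)\tb{.} For every type, some object can be placed in it. Moreover, more than $s$ objects are movable.

This says nothing about which profiles produce those outcomes. We compare it with two familiar assumptions.

\tb{Assumption 2'} (Sovereignty)\tb{.} Every object can be placed in every type.

\tb{Assumption 2''} (Zero Unanimity)\tb{.} If $c_i(x)_t=0$ for $\lambda$-a.e.\ $i$, then $\alpha(c)(x)_t=0$.

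The \tl{optimality} assumption of \cite{fio,meng1} requires society to adopt the total of a type whenever almost everyone agrees on that total. Our theorems do not use it.

\tb{Proposition 1.} Let $q_t\ge1$ for all $t$. Then:
\begin{itemize}
\item zero unanimity $\implies$ sovereignty $\implies$ weak sovereignty;
\item every relabeled weighted arithmetic mean is independent and sovereign;
\item if such a mean returns $e_t$ for an object whenever everyone reports $e_t$ for it, for every $t$, then it is a weighted arithmetic mean.
\end{itemize}

The next proposition shows that the count in weak sovereignty cannot be lowered, and that its first clause cannot be omitted in general.

\tb{Proposition 2.} In each of the following cases there is an independent FCAF with the stated property that is not a relabeled weighted arithmetic mean:
\begin{itemize}
\item $q_t\ge1$ for all $t$, and $\lfloor s\rfloor$ objects can each be placed in every type;
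\item $q=(1,\dots,1)$, $p\ge4$, and every object is movable.
\end{itemize}

\section{An Illustration}\label{eg}
\tb{Example 1.} Let $I=[0,1]$, $(m,p)=(4,3)$ and $q=(\frac54,\frac54,\frac65)$, so that $s=\frac3{10}$. No crisp classification meets these quotas. Take $\nu=\lambda$, let $\pi_i$ exchange types $1$ and $2$ for $i\le\frac13$, and let $\pi_i$ be the identity otherwise. If everyone reports the classification $a$ below, we obtain
\[\begin{array}{c|cccc|c}
&x_1&x_2&x_3&x_4&\text{total}\\\hline
a&(1,0,0)&(0,1,0)&(0,0,1)&(\frac12,\frac14,\frac14)&(\frac32,\frac54,\frac54)\\[3pt]
\text{outcome}&(\frac23,\frac13,0)&(\frac13,\frac23,0)&(0,0,1)&(\frac5{12},\frac13,\frac14)&(\frac{17}{12},\frac43,\frac54)
\end{array}\]
This FCAF is independent and sovereign, but neither zero unanimous nor optimal. Since $s<1$, Theorem 1 applies to any independent FCAF under which a single object can be placed in all three types. Such an FCAF differs from this one only in the weight and in the group that exchanges types $1$ and $2$.

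\tb{Example 2.} Let $q=(1,1,1)$ and $m\ge3$. Consider the crisp classifications with lists of types $(1,2,3,\dots,3)$ and $(2,1,3,\dots,3)$. They differ on only two objects, however large $m$ is. By Theorem 3, an independent FCAF reproducing both is a weighted arithmetic mean.

\section{Results}\label{results}
We begin with a lemma on functions of one real variable.

\tb{Lemma 1.} Let $0<s<1$, and let $\varphi\colon[0,1]\to\mb R$ be bounded, with
\[\varphi(\xi+s)\le\varphi(\xi)\quad(0\le\xi\le1-s),\qquad\varphi(\xi+s-1)\le\varphi(\xi)\quad(1-s\le\xi\le1).\]
Then $s$ is a finite sum of numbers $\epsilon\in(0,1-s]$, each with the following property. There are $\xi_k\in[0,1-s-\epsilon]$ with $\xi_k\to\frac{1-s-\epsilon}2$ such that the four sequences
\[\varphi(\xi_k),\quad\varphi(\xi_k+\epsilon),\quad\varphi(\xi_k+s),\quad\varphi(\xi_k+\epsilon+s)\]
converge to a common limit.

For $v\in(L^\infty)^p$, put $\mass(v)=\sum_tv_t\in L^\infty$. Inequalities between such vectors are coordinatewise and almost everywhere, and we use the essential supremum norm. Define
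\[R=\{r\in(L^\infty)^p\mid0\le r\le q,\ \mass(r)=1\},\qquad H=\{v\in(L^\infty)^p\mid\mass(v)=0\}.\]
We call the elements of $R$ \tl{rows}. If all $q_t\ge1$, the condition $r\le q$ is redundant.

Suppose that all $q_t\ge1$ or that $s=0$. Up to null sets, a profile is then the same as a list $(r^1,\dots,r^m)\in R^m$ with $\sum_jr^j\ge q$, where $r^j(i)=c_i(x_j)$. Any row $r$ can occur on any object, since the other objects can be given the row $(q+se_1-r)/(m-1)$. An independent FCAF is therefore described by maps
\[F_j\colon R\to\Delta,\qquad\alpha(c)(x_j)=F_j(r^j).\]
The next lemma is the main step.

\tb{Lemma 2.} Let $m\ge3$. Suppose either that $s=0$, or that $0<s<1$ and all $q_t\ge1$. Let $G_1,\dots,G_m\colon R\to[0,1]$ and $\tau\in\mb R$ satisfy
\[\tau\le\sum_{j=1}^mG_j(r^j)\le\tau+s\qquad\text{whenever }\sum_{j=1}^mr^j\ge q.\]
If $s>0$, suppose also that $G_1$ takes both values $0$ and $1$. Then there is a linear map $A\colon H\to\mb R$ with $G_j(r')-G_j(r)=A(r'-r)$ for all $j$ and all $r,r'\in R$.

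\tb{Lemma 3.} Let $q_t\ge1$ for all $t$. Suppose that $F\colon R\to\Delta$ attains every vertex, and that $F(r')-F(r)=T(r'-r)$ for a linear map $T\colon H\to\mb R^p$. Then there are a weight $\nu$ and a measurable family of permutations $(\pi_i)_{i\in I}$ such that
\[F(r)_t=\int_Ir_{\pi_i(t)}(i)\,\nu(di)\qquad\text{for all }r,t.\]

\tb{Theorem 1.} Let the quotas be real numbers with $q_t\ge1$ for all $t$ and $Q>2$. An FCAF satisfies independence and weak sovereignty iff it is a relabeled weighted arithmetic mean $\alpha_{\nu,\pi}$. The weight $\nu$ is unique, and $\pi$ is unique up to a $\nu$-null set.

A crisp classification uses every type, so we immediately get the following.

\tb{Corollary 1.} Let the quotas be as in Theorem 1. If the range of an independent FCAF contains two crisp classifications that differ on more than $s$ objects, then it is a relabeled weighted arithmetic mean.

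Under zero unanimity we can settle every choice of quotas, including quotas below one.

\tb{Theorem 2.} Let $q\in(0,\infty)^p$ with $Q\le m$. Every independent and zero unanimous FCAF is a weighted arithmetic mean iff at least one of the following holds:
\begin{itemize}
\item[(A)] $q_t\ge1$ for all $t$, and $Q>2$;
\item[(B)] $Q=m\ge3$, and either $p=2$ or $q_t<m-1$ for all $t$.
\end{itemize}

For instance, the characterization fails for $q=(1,1)$ but holds for $q=(1,1+\epsilon)$ whenever $0<\epsilon\le m-2$. Theorem 2 also contains the three-axiom theorem of \cite{fio,meng1}, in the finitely additive form of \cite{meng2}. For $p\ge3$ this is case (A). For $p=2$ and $m\ge3$, an optimal FCAF restricts to an FCAF for the quotas $(1,m-1)$, and every row still occurs on every object.

Finally, given a nonempty set $\mc T$ of crisp classifications, call an object \tl{frozen in $t$} if every member of $\mc T$ assigns it to $t$.

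\tb{Theorem 3.} Let the quotas be positive integers with $Q\ge3$, and let $\mc T$ be a nonempty set of crisp classifications. The following are equivalent:
\begin{itemize}
\item every independent FCAF reproducing all members of $\mc T$ is a weighted arithmetic mean;
\item for some type $t$, fewer than $q_t$ objects are frozen in $t$.
\end{itemize}

The pair used in Theorem 2 of \cite{meng2} freezes $q_t-1$ objects in each type $t$, so it meets this criterion.

\appendix
\section{Proofs}
Figure \ref{fig:logic} shows how the main statements depend on one another.

\begin{figure}[h]
\centering
\begin{tikzpicture}[every node/.style={draw,rectangle,minimum height=0.8cm},>=stealth]
\node(L1) at (0,0){Lemma 1};
\node(L2) at (3,0){Lemma 2};
\node(L3) at (3,1.4){Lemma 3};
\node(T1) at (6,0){Theorem 1};
\node(T2) at (6,-1.4){Theorem 2};
\node(C1) at (9,1.4){Corollary 1};
\node(T3) at (9,0){Theorem 3};
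\draw[->](L1)--(L2);\draw[->](L2)--(T1);\draw[->](L3)--(T1);
\draw[->](L2)--(T2);\draw[->](T1)--(T2);\draw[->](T1)--(C1);\draw[->](T1)--(T3);
\end{tikzpicture}
\caption{Dependencies}\label{fig:logic}
\end{figure}

\subsection{Proof of Proposition 1}
\begin{proof}
Every row occurs on every object. Under zero unanimity the constant row $e_t$ has outcome $e_t$, which gives sovereignty. Sovereignty implies weak sovereignty because $m>s$.

The mean $\alpha_{\nu,\pi}$ is independent because $\nu$ vanishes on $\lambda$-null sets. It is sovereign because the row $i\mapsto e_{\pi_i(t)}$ has outcome $e_t$. If each constant row $e_t$ has outcome $e_t$, then $\nu\{i\mid\pi_i(t)=t\}=1$ for each $t$. So $\pi_i$ is the identity outside a $\nu$-null set.
\end{proof}

\subsection{Proof of Proposition 2}
\begin{proof}
In the first case, use the $\lambda$-mean on $\lfloor s\rfloor$ objects and give all other objects the constant outcome $q/Q$. There are $m-\lfloor s\rfloor\ge Q$ of the latter, so the quotas are met. In the second case, take the $\lambda$-mean and replace the shares of types $3$ and $4$ in each object by their average. Every object can then be placed in types $1$ and $2$. Neither FCAF is sovereign, so neither is a relabeled mean.
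\end{proof}

\subsection{Proof of Lemma 1}
\begin{proof}
The hypotheses imply that $\varphi$ is nonincreasing along each orbit of the rotation $\xi\mapsto\xi+s\bmod1$ of $[0,1)$.

Suppose that $s=M/N$ in lowest terms. The orbits are the cycles $(\xi+\frac1N\mb Z)\cap[0,1)$, so $\varphi$ is constant on each of them. Also $\varphi(s)\le\varphi(1)\le\varphi(1-s)$, and both $s$ and $1-s$ lie in the orbit of $0$. Hence $\varphi(1)=\varphi(0)$. Thus $\epsilon=1/N$ has the required property, with the constant sequence $\xi_k=\frac{1-s-\epsilon}2$, and $s=M\epsilon$.

Suppose that $s$ is irrational, and let $\theta_n$ be the fractional part of $ns$ for $n\ge0$. The bounded nonincreasing sequence $\varphi(\theta_n)$ converges. The group $\mb Z+s\mb Z$ is dense and contains $s$, so $s$ is a finite sum of its elements in $(0,1-s)$. Let $\epsilon=\ell s+\ell'$ be such an element, with $\ell,\ell'\in\mb Z$. Every tail of $(\theta_n)$ is dense in $[0,1]$. We can therefore choose $n_k\to\infty$, $n_k\ge|\ell|$, such that $\xi_k=\theta_{n_k}$ lies in $(0,1-s-\epsilon)$ and tends to the midpoint of this interval. Then
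\[\xi_k+\epsilon=\theta_{n_k+\ell},\qquad\xi_k+s=\theta_{n_k+1},\qquad\xi_k+\epsilon+s=\theta_{n_k+\ell+1},\]
so all four sequences tend to $\lim_n\varphi(\theta_n)$.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
For a profile, write $\Phi=\sum_jG_j(r^j)-\tau\in[0,s]$. If $s>0$, choose rows $\ul r,\ol r$ with $G_1(\ul r)=0$ and $G_1(\ol r)=1$. If $s=0$, put $\ul r=\ol r=q/m$. Define
\[g=\ol r-\ul r,\qquad\ul h=q+s\ul r,\qquad\ol h=q+s\ol r=\ul h+sg.\]
Call a profile \tl{low} if its rows sum to $\ul h$, and \tl{high} if they sum to $\ol h$. We have $\mass(\ul h)=m\ge3$. So one or two rows with sum at most $\ul h$, put on any objects, can be completed to a low profile by dividing the remainder equally among the other objects.

\tb{Step 1: an open set of rows.} Let $g^+,g^-$ be the coordinatewise positive and negative parts of $g$. Put $n=\min(\ul r,\ol r)$ and $\mu=\mass(n)$. Then
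\[\ul r=n+g^-,\qquad\ol r=n+g^+,\qquad\mass(g^\pm)=1-\mu,\]
and each coordinate of $n+g^++g^-=\max(\ul r,\ol r)$ is at most $1$. Put
\[a=sg^-,\qquad b=sg^+,\qquad d=q+sn-a-b,\qquad\sigma=s(1-\mu).\]
It follows that
\[\ul h=d+2a+b,\qquad\ol h=d+a+2b,\qquad\mass(a)=\mass(b)=\sigma,\qquad\mass(d)=m-3\sigma.\]
Write $v\ll v'$ if all coordinates of $v'-v$ are bounded below by a positive constant. We have $0\ll d$, because $d=q$ if $s=0$, and $d_t\ge1-s$ otherwise. The set
\[V=\left\{r\ \middle|\ \mass(r)=1,\ 0\ll r\ll a+b+\tfrac12d\right\}\]
is contained in $R$. It is convex and open in the affine space $\{\mass(r)=1\}$. By its definition,
\begin{equation}\label{room}
r\in V,\quad r'\le a+\tfrac12d\quad\implies\quad r+r'\ll\ul h.
\end{equation}
The function $\beta=(1-\sigma)/(m-3\sigma)$ satisfies $\frac{1-s}m\le\beta\le\frac13$. Hence both
\[r^\circ=a+\beta d\qquad\text{and}\qquad r^\circ+sg=b+\beta d\]
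belong to $V$. So $W=\{r\in V\mid r+sg\in V\}$ is an open neighborhood of $r^\circ$ in the same affine space.

Steps 2 and 3 prove that
\begin{equation}\label{shift}
G_j(r+sg)-G_j(r)=s\qquad\text{for }j\in\{1,3\},\ r\in W.
\end{equation}
This is trivial for $s=0$, so in these two steps we assume $s>0$, and hence $q_t\ge1$ for all $t$.

\tb{Step 2: a rotation on the second object.} Let $\kappa=q-(1-s)n-g^+-g^-$, which is nonnegative. Since $Q-2=m-2-s\ge1-s$ and $0\le\mu\le1$,
\[\mass(\kappa)=Q-2+(1+s)\mu\ge\max(1-s,2\mu).\]
Thus $w=\mu\kappa/\mass(\kappa)$ satisfies $0\le w\le\kappa/2$ and $\mass(w)=\mu$. For $0\le\xi\le1$, define
\[y(\xi)=w+(1-\xi)g^-+\xi g^+\in R,\qquad\varphi(\xi)=G_2(y(\xi))-\xi.\]
Note that $y(\xi')-y(\xi)=(\xi'-\xi)g$. From $d=\kappa+n+(1-s)(g^++g^-)$ we get
\begin{equation}\label{mid}
y\left(\tfrac{1-s}2\right)=a+w+\tfrac{1-s}2(g^++g^-)\le a+\tfrac12d.
\end{equation}

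Let $0\le\xi\le1-s$, and take any low profile with $r^2=y(\xi)$. One exists because $y(\xi)\le q\le\ul h$. Replacing $y(\xi)$ by $y(\xi+s)$ gives a high profile, and changes $\Phi$ by $s+\varphi(\xi+s)-\varphi(\xi)$. The new value is at most $s$. Hence
\begin{equation}\label{defect}
0\le\Phi\le\varphi(\xi)-\varphi(\xi+s)\qquad\text{on every low profile with }r^2=y(\xi).
\end{equation}

Now let $1-s\le\xi\le1$. We have
\[\ul h-\ul r-y(\xi)=(\kappa-w)+(\xi+s-1)g^-+(1-\xi)g^+\ge0,\]
so there is a low profile with $(r^1,r^2)=(\ul r,y(\xi))$. Replace these two rows by $(\ol r,y(\xi+s-1))$. This adds $g+(s-1)g=sg$ to the sum, so the new profile is high. The change in $\Phi$ is
\[1+(s-1)+\varphi(\xi+s-1)-\varphi(\xi),\]
and it is at most $s$. Hence $\varphi(\xi+s-1)\le\varphi(\xi)$. Together with \eqref{defect}, this shows that $\varphi$ satisfies the hypotheses of \tb{Lemma 1}.

\tb{Step 3: exact increments.} Take $\epsilon$ and $(\xi_k)$ from \tb{Lemma 1}. Let $j\in\{1,3\}$ and $r,r+\epsilon g\in V$. On the objects $(x_j,x_2)$, consider the two pairs of rows
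\[(r,\ y(\xi_k+\epsilon))\qquad\text{and}\qquad(r+\epsilon g,\ y(\xi_k)).\]
They have the same sum, which converges in norm to $(r+\frac\epsilon2g)+y(\frac{1-s}2)$. This limit is $\ll\ul h$ by the convexity of $V$, \eqref{room} and \eqref{mid}. For large $k$, the two pairs can therefore be completed to low profiles by the same remaining rows. By \eqref{defect} and \tb{Lemma 1}, both values of $\Phi$ tend to $0$. Their difference is
\[G_j(r+\epsilon g)-G_j(r)-\epsilon+\varphi(\xi_k)-\varphi(\xi_k+\epsilon).\]
Letting $k\to\infty$ gives $G_j(r+\epsilon g)-G_j(r)=\epsilon$. For $r\in W$, the segment from $r$ to $r+sg$ lies in $V$, and $s$ is a finite sum of such numbers $\epsilon$. Adding the increments proves \eqref{shift}.

\tb{Step 4: linearity on $V$.} From here on, $s=0$ is allowed again. If a low profile has $r^l\in W$ for some $l\in\{1,3\}$, then adding $sg$ to that row gives a high profile and raises $\Phi$ by $s$. Since $\Phi\in[0,s]$,
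\begin{equation}\label{tight}
\Phi=0\qquad\text{on every low profile with }r^1\in W\text{ or }r^3\in W.
\end{equation}
Choose a ball $B$ about $0$ in $H$ with $r^\circ+B\subseteq W$. Take any $j$ and any $l\in\{1,3\}\setminus\{j\}$, and let $v\in B$ and $r,r+v\in V$. By \eqref{room}, the pairs $(r+v,r^\circ)$ and $(r,r^\circ+v)$ on $(x_j,x_l)$ can be completed to low profiles by the same remaining rows. By \eqref{tight},
\[G_j(r+v)-G_j(r)=G_l(r^\circ+v)-G_l(r^\circ).\]
The case $j=2$, $r=r^\circ$ shows that the right side is the same for $l=1$ and $l=3$. Call it $A(v)$.

Taking $r=r^\circ+v'$ gives $A(v+v')=A(v)+A(v')$ whenever $v,v',v+v'\in B$. Extend $A$ to $H$ by $A(v)=NA(v/N)$, where $N$ is any positive integer with $v/N\in B$. Two choices $N,N'$ both give $NN'A(v/(NN'))$, so this is well defined. The extension is additive and bounded on $B$, hence linear. Subdividing segments in $V$, we conclude that each of the functions
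\[D_j(r)=G_j(r)-G_j(r^\circ)-A(r-r^\circ)\qquad(r\in R)\]
vanishes on $V$.

\tb{Step 5: linearity on $R$.} The row
\[z=\frac{\ul h-r^\circ}{m-1}=\frac{a+b+(1-\beta)d}{m-1}\]
lies in $V$, by the bounds on $\beta$. The low profile $(r^\circ,z,\dots,z)$ has $\Phi=0$, and the high profile $(r^\circ+sg,z,\dots,z)$ has $\Phi=s$. All rows of both lie in $V$. The quantity $\Phi-\sum_jD_j(r^j)$ depends only on the sum of the rows. It therefore equals $0$ on all low profiles and $s$ on all high profiles. Consequently
\[\sum_jD_j(r^j)\ge0\ \text{ on low profiles},\qquad\sum_jD_j(r^j)\le0\ \text{ on high profiles}.\]
Define $\ul P,\ol P\colon R\to R$ by $\ul Pr=(\ul h-r)/(m-1)$ and $\ol Pr=(\ol h-r)/(m-1)$, and write $D=(D_1,\dots,D_m)$. Put $r$ on any one object, and put $\ul Pr$ (respectively $\ol Pr$) on all the others. We obtain
\begin{equation}\label{signs}
D(\ul Pr)\le0\implies D(r)\ge0,\qquad D(\ol Pr)\ge0\implies D(r)\le0.
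\end{equation}
In particular, $D(\ol P\,\ul Pr)\ge0$ implies $D(r)\ge0$. The map $\ol P\,\ul P$ is a contraction with ratio $(m-1)^{-2}$ and fixed point
\[\frac{(m-1)\ol h-\ul h}{m(m-2)}=\frac dm+\frac{m-3}{m(m-2)}\,a+\frac{2m-3}{m(m-2)}\,b.\]
For $m\ge3$ the coefficients of $a$ and $b$ lie in $[0,1]$, so this point belongs to $V$. Thus some iterate of any $r\in R$ lies in $V$, where $D=0$. Working backwards gives $D(r)\ge0$ for all $r\in R$. The second implication in \eqref{signs} then gives $D(r)\le0$ for all $r\in R$. Hence $D=0$ on $R$.
\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
Fix $t$ and a row $r$ with $F(r)=e_t$, represented by a measurable map $I\to\Delta$. Let $\pi_i(t)$ be the first type $u$ with $r_u(i)\ge1/p$, and put $\rho^t(i)=e_{\pi_i(t)}$. Then $r=\frac1p\rho^t+(1-\frac1p)r'$ for some row $r'$. Since $F$ is affine and $e_t$ is an extreme point of $\Delta$, we get $F(\rho^t)=e_t$. At this stage the maps $\pi_i$ need not be permutations.

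Let $t\ne u$ and $f\in L^\infty$ with $0\le f\le1$. The rows $f\rho^t+(1-f)\rho^u$ and $(1-f)\rho^t+f\rho^u$ have images
\[e_u+T(f(\rho^t-\rho^u))\qquad\text{and}\qquad e_t-T(f(\rho^t-\rho^u)).\]
Both lie in $\Delta$, so
\begin{equation}\label{edge}
T(f(\rho^t-\rho^u))=L_{tu}(f)(e_t-e_u)
\end{equation}
for some $L_{tu}(f)\ge0$. By linearity, \eqref{edge} holds for all $f\in L^\infty$, with a positive linear functional $L_{tu}=L_{ut}$ satisfying $L_{tu}(1)=1$. For three distinct types $t,u,u'$, linearity also gives
\[L_{tu}(f)(e_t-e_u)+L_{uu'}(f)(e_u-e_{u'})=L_{tu'}(f)(e_t-e_{u'}),\]
so these three functionals coincide. Hence all the $L_{tu}$ equal one functional $L$, which is integration against a weight $\nu$.

We claim that $F$ ignores changes on a set $N$ with $\nu(N)=0$. For any row $r$ and any $t\ne u$,
\begin{align*}
T(1_N(r-\rho^u))_t&=F(1_Nr+1_{I\setminus N}\rho^u)_t\ge0,\\
T(1_N(r-\rho^t))_t&=F(1_Nr+1_{I\setminus N}\rho^t)_t-1\le0.
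\end{align*}
By \eqref{edge} these numbers differ by $\nu(N)=0$, so both vanish. Thus $T(1_N(r-r'))=0$ for all rows $r,r'$, which proves the claim.

For $t\ne u$, the set $E=\{i\mid\pi_i(t)=\pi_i(u)\}$ satisfies $1_E(\rho^t-\rho^u)=0$, so $\nu(E)=0$ by \eqref{edge}. Redefine $\pi_i$ to be the identity on the union of these finitely many sets, and change the $\rho^t$ accordingly. By the claim, $F(\rho^t)=e_t$ and \eqref{edge} remain true with the same $L$. Now every $\pi_i$ is a permutation. Any row is then $r=\sum_tf_t\rho^t$, where $f_t(i)=r_{\pi_i(t)}(i)$ and $\sum_tf_t=1$. Therefore
\[F(r)=e_1+\sum_{t\ne1}L(f_t)(e_t-e_1)=\sum_tL(f_t)e_t.\qedhere\]
\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
\tb{Proposition 1} gives the if part. Conversely, let $\alpha$ be independent and weakly sovereign, with maps $F_j\colon R\to\Delta$. We identify objects with their indices. Put $m'=m-\lfloor s\rfloor$ and $s'=m'-Q$. Then $0\le s'<1$, and $m'\ge3$ because $Q>2$.

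\tb{Claim.} Let $J$ be a set of $m'$ objects such that all objects outside $J$ are movable. Suppose that $j\in J$ is movable and can be placed in $t$. Then the functions $F_l(\cdot)_t$, $l\in J$, are affine and equal.

To see this, take rows $(r^l)_{l\in J}$ with sum at least $q$, and take any type $u$. Give each object outside $J$ a row whose outcome is a vertex other than $e_u$. This produces a profile in whose outcome only $J$ contributes to $u$. Hence $\sum_{l\in J}F_l(r^l)_u\ge q_u$. This holds for every $u$, and these $p$ sums add up to $m'$. So
\[q_t\le\sum_{l\in J}F_l(r^l)_t\le q_t+s'.\]
The function $F_j(\cdot)_t$ takes the value $1$, and it takes the value $0$ because $j$ is movable. Apply \tb{Lemma 2} with $(m',s')$ in place of $(m,s)$ and with $j$ as the first object. The functions $F_l(\cdot)_t$, $l\in J$, are affine and differ by constants. They take values in $[0,1]$ and one of them attains both endpoints, so the constants are zero. This proves the claim.

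There are at least $\lfloor s\rfloor+1$ movable objects. Leave $\lfloor s\rfloor$ of them outside $J$, and let $j\in J$ be another. Applying the claim to two types in which $j$ can be placed shows that all objects in $J$ are movable. So every object is movable.

Now take any type $t$ and an object $j$ that can be placed in $t$. Any object $l$ lies with $j$ in some set of $m'$ objects, so $F_l(\cdot)_t=F_j(\cdot)_t$ is affine. Hence all the $F_l$ equal one affine map $F$, which attains every vertex. Let $\nu$ and $\pi$ be given by \tb{Lemma 3}, and write $\rho^t(i)=e_{\pi_i(t)}$.

It remains to make $\pi$ preserve the quotas. For $u\ne t$, give every object the row $(q+s\rho^u)/m$. The social total of type $t$ is then
\[\int_Iq_{\pi_i(t)}\,\nu(di)\ge q_t.\]
Both sides sum to $Q$ over $t$, so equality holds for every $t$. It follows that
\[\int_I\sum_t(q_{\pi_i(t)}-q_t)^2\,\nu(di)=2\sum_tq_t^2-2\sum_tq_t\int_Iq_{\pi_i(t)}\,\nu(di)=0.\]
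The integrand takes finitely many values, so it vanishes outside a $\nu$-null set. After setting $\pi_i$ equal to the identity on that set, $\pi$ is a relabeling and $\alpha=\alpha_{\nu,\pi}$.

For uniqueness, note that $\nu(E)$ is the maximum of $F(r)_1-F(r')_1$ over rows $r,r'$ that agree outside $E$. So $F$ determines $\nu$. If $\pi'$ also represents $F$, then $1=F(\rho^t)_t=\nu\{i\mid\pi'_i(t)=\pi_i(t)\}$ for every $t$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Under (A), the conclusion follows from \tb{Theorem 1} and \tb{Proposition 1}.

Assume (B), and let $\alpha$ be independent and zero unanimous. Since $s=0$, every quota is met exactly. \tb{Lemma 2}, applied to each coordinate, gives a linear map $T\colon H\to\mb R^p$ with $F_j(r')-F_j(r)=T(r'-r)$ for all $j$.

Let $t$ be a type with $q_t<m-1$. The constant row $\rho=(q-q_te_t)/(m-q_t)$ has $\rho_t=0$ and $0<\rho_u<q_u$ for $u\ne t$. If $v\in H$ and $v_t\ge0$, then $\rho+\delta v\in R$ for small $\delta>0$. By zero unanimity,
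\[\delta\,T(v)_t=F_j(\rho+\delta v)_t\ge0,\]
with equality when $v_t=0$. Hence $T(v)_t=L_t(v_t)$ for a positive linear functional $L_t$ on $L^\infty$, and $F_j(r)_t=L_t(r_t)$ for all $j$ and $r$. The profile with all rows equal to $q/m$ shows that $L_t(1)=1$.

If $p=2$, one type has $q_t\le m/2<m-1$. The other type $u$ receives $1-L_t(r_t)=L_t(r_u)$, so $\alpha$ is a weighted arithmetic mean. Otherwise $L_t$ is defined for every $t$. For $t\ne u$, $f\in L^\infty$ and small $\delta>0$, the outcome of the row $q/m+\delta f(e_t-e_u)$ has coordinate sum $1+\delta(L_t(f)-L_u(f))$. Hence $L_t=L_u$, and $\alpha$ is again a weighted arithmetic mean.

Now suppose that neither (A) nor (B) holds. Then one of the three cases below occurs. In the first two we take $\alpha(c)(x)=\psi\left(\int_Ic_i(x)\lambda(di)\right)$, where $\psi\colon\Delta\to\Delta$ keeps zero coordinates equal to zero. Such an $\alpha$ is independent and zero unanimous. We check that it meets the quotas and fails to reproduce some classification, so that it is not a weighted arithmetic mean.

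\tb{Case 1: $s>0$ and $q_t<1$ for some $t$.} If $q_t<z_t<1$, put $\psi(z)_t=q_t$ and $\psi(z)_u=z_u\frac{1-q_t}{1-z_t}$ for $u\ne t$. Otherwise put $\psi(z)=z$. An altered object meets the quota of $t$ by itself, and no other type loses anything. So the quotas are met.

Choose $h\in\mb R^p$ with $h\ge q$, $\sum_uh_u=m$ and $q_t<h_t<1$. Put $z_t=h_t$ and $z_u=h_u\frac{1-h_t}{m-h_t}$ for $u\ne t$. The classification with $z$ on one object and $(h-z)/(m-1)$ on the others is not reproduced.

\tb{Case 2: $q=(1,1)$, or $Q=m=2$.} Put $\psi(z)=q/2$ if $0<z_t<q_t$ for all $t$, and $\psi(z)=z$ otherwise. If $q=(1,1)$, each type in a classification has either a share equal to $1$ or at least two shares in $(0,1)$. Its quota is therefore still met. If $Q=m=2$, the two values of a classification are $z$ and $q-z$. Either both are sent to $q/2$ or both are kept, so again the quotas are met. For small $\delta>0$, the classification with $q/2\pm\delta(e_1-e_2)$ on two objects and $q/2$ on any others is not reproduced.

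\tb{Case 3: $Q=m\ge3$, $p\ge3$ and, say, $q_p\ge m-1$.} Fix $E$ with $0<\lambda(E)<1$. For every object, average type $1$ with $\lambda(\cdot\mid E)$, average types $2,\dots,p-1$ with $\lambda$, and give the remainder to type $p$. The remainder is nonnegative because each share of $t$ is at most $q_t$ and $\sum_{t<p}q_t\le1$. All totals are preserved, so this is an independent FCAF.

Zero unanimity is clear for $t<p$. If $c_i(x)_p=0$ almost everywhere, then $\sum_{t<p}q_t=1$ and $c_i(x)_t=q_t$ almost everywhere for all $t<p$. So the remainder is $0$, and zero unanimity holds for $p$ too.

Let the members of $E$ fill the quotas of all types $t<p$ from $x_1$, and let everyone else fill them from $x_2$. The social shares of $x_1$ in types $1$ and $2$ are $q_1$ and $\lambda(E)q_2$. A weighted arithmetic mean would give $\nu(E)q_1$ and $\nu(E)q_2$, so this FCAF is not one.
\end{proof}

\subsection{Proof of Theorem 3}
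\begin{proof}
Suppose that at least $q_t$ objects are frozen in every type $t$. Always place the frozen objects in their types, and use the $\lambda$-mean on the others. This FCAF is independent and reproduces every member of $\mc T$. It is not sovereign, so it is not a weighted arithmetic mean.

Conversely, suppose that fewer than $q_t$ objects are frozen in $t$. Let $\alpha$ be independent and reproduce every member of $\mc T$. Then $F_j(e_u)=e_u$ whenever some member of $\mc T$ assigns $x_j$ to $u$.

Fix $a\in\mc T$. For each $u\ne t$, reserve $q_u$ objects that $a$ assigns to $u$. Also reserve $q_t-1$ objects that $a$ assigns to $t$, including all objects frozen in $t$. The set $Y$ of unreserved objects has $s+1$ elements, none of them frozen in $t$. For each $x\in Y$, choose a type $u(x)\ne t$ to which some member of $\mc T$ assigns $x$.

Fix $x^*\in Y$. Let everyone follow $a$ on the reserved objects, assign $x^*$ to $t$, and assign each other $x\in Y$ to $u(x)$. This report meets the quotas. Every object other than $x^*$ receives its reported type, and these objects contribute exactly $q_t-1$ to $t$. So the outcome for $x^*$ must be $e_t$. Since $x^*$ can also be placed in $u(x^*)$, it is movable.

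Thus $s+1$ objects are movable. Since $a$ is reproduced and uses every type, $\alpha$ is weakly sovereign. By \tb{Theorem 1} it is a relabeled mean, and its common map $F$ satisfies $F(e_u)=e_u$ for all $u$. By \tb{Proposition 1} it is a weighted arithmetic mean.
\end{proof}

\end{document}
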